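# Rank Three or Unbounded: A Dichotomy for Embedding Models on Three-Way Product Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for tensor factorizations are useful when a small model can fit the data, but they do not say when this is the case. We answer this question for three-way product data, where objects are words of $k$ attributes and a triple is true if every attribute satisfies a fixed finite relation $T$. A model may use arbitrary real embeddings, and it classifies triples by a fixed rule that is definable in an o-minimal structure. This covers thresholded CP, Tucker and RESCAL models of fixed rank, as well as fixed-size networks with ReLU, sigmoid or softmax units. If $T$ is the solution set of an integer equation $f_1(x)+f_2(y)+f_3(z)=0$, then a CP model of rank three is exact for all $k$. For every other $T$, the best F1-score of any such fixed architecture tends to zero as $k$ grows. Gaussian elimination decides which case holds, whereas bounded sign rank of all unfoldings does not.

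**Keywords:** Tensor Factorization, Sign Rank, Product Data, Translation Models.

## 1 Introduction

Embedding models represent the objects of a relational data set by short vectors and decide from these vectors whether a triple is true. Nickel and Tresp [13] bounded the generalization error of such factorizations by counting their sign patterns. They also observed that this is only half of the picture: a model with more structure overfits less, but it may be unable to express the data. Counting shows that most tensors cannot be expressed at low rank. It says little about a given tensor that is generated by a simple rule. One would like to know which rules can be expressed, whether a more flexible model expresses more of them, and whether the answer can be read off from matrix unfoldings.

In this paper, we settle these questions for three-way data that are built by the tensor product. The data consist of $k$ attributes, each governed by the same arbitrary finite relation, and the size of the model is fixed while $k$ grows. For classifiers definable in an o-minimal structure, only two things can happen. Either a one-dimensional translation model is exact for every $k$, or the F1-score of every fixed architecture tends to zero. No algebraic structure is assumed for the relation, and no margin or precision bound is assumed for the embeddings.

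First, we fix the setting. We then prove the dichotomy by showing that a successful model forces the relation into a group, that this group is commutative, and that it has no torsion. Finally, we draw consequences for unfoldings and constrained factorizations.

## 2 Setting and Methods

This section introduces product data and additive relations, and states the published results that we use.

### 2.1 Relations and Their Products

A *relation* is a set $T\subseteq\Sigma_1\times\Sigma_2\times\Sigma_3$. The three alphabets are regarded as disjoint, their elements are called *symbols*, and they are finite unless stated otherwise. An *induced subrelation* is obtained by restricting the alphabets. A *homomorphism* $P\to T$ consists of three maps between the alphabets that send triples of $P$ to triples of $T$.

**Definition 1 (Product Data).** The relation $T^k$ on the alphabets $\Sigma_i^k$ contains $(x,y,z)$ if and only if $(x_j,y_j,z_j)\in T$ for all $j\le k$.

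The indicator tensor of $T^k$ is the $k$-th Kronecker power of that of $T$. We identify a triple of words with a word whose letters are triples.

An *$n$-dimensional subspace* of $T^k$ is the image of a map $\iota:T^n\to T^k$ of the following form. Each position of $\iota(w)$ holds either a fixed letter of $T$ or a copy of a fixed position of $w$, and every position of $w$ is copied at least once. The same recipe defines maps $\Sigma_i^n\to\Sigma_i^k$. The product of their three images is the *box* of the subspace. A subspace of a subspace is again a subspace.

**Theorem 1 (Density Hales–Jewett Theorem [9,14]).** *For every nonempty finite set $T$, every $n$ and every $\varepsilon>0$, there is a $K$ such that for $k\ge K$, each subset of $T^k$ of density at least $\varepsilon$ contains an $n$-dimensional subspace.*

### 2.2 Additive Relations

**Definition 2 (Additive Relation).** $T$ is *additive* if there are functions $f_i:\Sigma_i\to\mathbb Z$ with
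$$T=\{(x,y,z): f_1(x)+f_2(y)+f_3(z)=0\}.$$

For a triple $t$, let $e_t\in\mathbb R^{\Sigma_1\cup\Sigma_2\cup\Sigma_3}$ be the indicator vector of its three symbols, and put
$$\overline T=\{t: e_t\in\operatorname{span}(e_u:u\in T)\}.$$
Every additive relation that contains $T$ contains $\overline T$. Moreover, $\overline T$ is additive, since some integer functional vanishes on this span and on none of the finitely many $e_t$ outside it. Hence $T$ is additive exactly if $T=\overline T$, which can be tested by Gaussian elimination.

### 2.3 Embedding Models

We fix an o-minimal expansion of the real field, and "definable" always refers to this structure. The reader may think of semialgebraic sets. The real field with exponentiation is another example [20]. We need three standard properties [7,11].

- **(O1)** Definable sets are closed under products, Boolean operations and projections.
- **(O2)** For every definable $\Psi\subseteq\mathbb R^p\times\mathbb R^q$, the family of sets $\{\xi:(\xi,\eta)\in\Psi\}$, $\eta\in\mathbb R^q$, has finite VC dimension.
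- **(O3)** For every definable $S\subseteq\mathbb R^p\times\mathbb R$, there are finitely many definable subsets of $\mathbb R^p$ and definable functions $\varphi_l:\mathbb R^p\to\mathbb R$ such that membership of $(u,c)$ in $S$ is determined by the subsets that contain $u$ and the signs of $\varphi_l(u)-c$.

Property (O3) is a consequence of cell decomposition. Signs take values in $\{-1,0,1\}$.

**Definition 3 (Architecture and Model).** An *architecture* is a definable set $S\subseteq\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_3}$. A *model* for $T^k$ with architecture $S$ consists of arbitrary maps $F_i:\Sigma_i^k\to\mathbb R^{d_i}$. It *accepts* $(x,y,z)$ if $(F_1(x),F_2(y),F_3(z))\in S$.

For instance, CP models of rank $r$ have the architecture $\{\sum_{i\le r}a_ib_ic_i>0\}$. Shared parameters, such as a core tensor or the weights of a network, can be appended to $F_1$. They may therefore depend on $k$ in any way.

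The *sign rank* of a relation is the least CP rank of a tensor that is positive on the relation and negative elsewhere. Precision and recall of a model are computed over all triples, and the F1-score is their harmonic mean, taken to be zero if the recall is zero.

## 3 A Dichotomy for Product Data

We can now state the main result.

**Theorem 2 (Dichotomy).** *Let $T$ be a nonempty finite three-way relation.*

1. *If $T$ is additive, then every $T^k$ is additive and has sign rank at most three.*
2. *If $T$ is not additive, then for every architecture $S$ and every $\varepsilon>0$ there are $c>0$ and $K$ with the following property. For $k\ge K$, every model with architecture $S$ that accepts at least $\varepsilon|T|^k$ triples of $T^k$ also accepts at least $ck|T|^k$ triples outside $T^k$.*

*In the second case, the best F1-score attainable with $S$ tends to zero, and the sign rank of $T^k$ tends to infinity.*

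In Section 3.1 we define the triples that a model is forced to accept once it accepts $T^k$. Sections 3.2 and 3.3 give rules for deriving such triples. In Section 3.4 we show that the rules derive all of $\overline T$. The proof of Theorem 2 is then completed in Section 3.5.

### 3.1 Forced Triples

Let $t$ be any triple over the alphabets of $T$. A *marked word* is a word over $T\cup\{*\}$ that contains the marker $*$ at least once. It denotes the triple of words obtained by reading $t$ for $*$. A homomorphism $T^k\to S$ is simply a model that accepts all of $T^k$.

**Definition 4 (Forced Triple).** $T$ *forces* $t$, written $T\vdash t$, if for every architecture $S$ there is a $k$ such that every homomorphism $T^k\to S$ maps some marked word into $S$.

Clearly, $T$ forces each of its own triples. The next lemma turns a construction for one attribute into a construction for all products.

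**Lemma 1 (Lifting).** *Let $s$ and $t$ be triples over the alphabets of relations $P$ and $T$, respectively. Suppose that for every architecture $S$ there is a $k$ with this property: for every homomorphism $F:T^k\to S$, there are a homomorphism $F':P\to S$ and a marked word $w$ with $F'(s)=F(w)$. Then $P\vdash s$ implies $T\vdash t$.*

*Proof.* Suppose that an architecture $S$ witnesses $T\nvdash t$. Consider mixed words that have $j$ letters from $P\cup\{*\}$ and $l$ letters from $T\cup\{*\}$. The marker is read as $s$ in the first part and as $t$ in the second. Call a triple of embeddings *$(j,l)$-correct* if it maps the mixed words without a marker into $S$, and all other mixed words outside $S$. We show by induction on $j$ that such embeddings exist for all $l$. For $j=0$, this is the assumption on $S$.

Fix $j$ and $l$. An embedding is a finite array of real numbers, so the $(j,l)$-correct triples of embeddings form an architecture $\widetilde S$ by (O1). Let $k$ be the number that the hypothesis provides for $\widetilde S$, and let $G$ be $(j,l+k)$-correct. Fixing the last $k$ symbols to $u\in\Sigma_i^k$ turns $G_i$ into an array $F_i(u)$. This defines a homomorphism $F:T^k\to\widetilde S$, and we obtain $F'$ and $w$.

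Now add one position over the alphabets of $P$, and use the array $F_i'(\sigma)$ for the words that have symbol $\sigma$ there. If the new letter lies in $P$, all requirements hold because $F'$ maps this letter into $\widetilde S$. If the new letter is the marker, we get the vectors that $G$ assigns to mixed words ending in $w$, and these lie outside $S$. The new embeddings are thus $(j+1,l)$-correct.

Taking $l=0$ shows that $P\nvdash s$. □

**Lemma 2.** *(a) If $h:P\to T$ is a homomorphism and $P\vdash s$, then $T\vdash h(s)$.*

*(b) If $T\vdash u$ and $T\cup\{u\}\vdash t$, then $T\vdash t$.*

*Proof.* For (a), apply Lemma 1 with $k=1$ and $F'=F\circ h$.

For (b), take $k$ from the definition of $T\vdash u$. Given $F:T^k\to S$, some word marked with $u$ is mapped into $S$. Replacing its markers by a variable gives a one-dimensional subspace $\iota$. Then $F'=F\circ\iota$ is a homomorphism $T\cup\{u\}\to S$, and $\iota(t)$ is a word marked with $t$. Hence Lemma 1 applies. □

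We call $T$ *closed* if it forces only its own triples. By Lemma 2, the relation $\operatorname{cl}(T)=\{t:T\vdash t\}$ is closed, and so is every induced subrelation of a closed relation. An infinite relation is called closed if all its finite induced subrelations are closed.

### 3.2 Rules from Finite VC Dimension

The following lemma is the central step. If two changes of the data are compatible whenever they affect different attributes, then a fixed model cannot keep them from being compatible in the same attribute. The witnesses of compatibility may be vectors that embed no actual object.

Let $\Xi$ and $\Upsilon$ be disjoint sets of symbols of $P$. Four homomorphisms $h_{ab}:P\to T$, with $a,b\in\{0,1\}$, form a *square* if $h_{ab}|_\Xi$ depends only on $a$ and $h_{ab}|_\Upsilon$ depends only on $b$.

**Lemma 3 (Fourth Corner).** *Let $P$ and $Q$ be relations whose common symbols are $\Xi\cup\Upsilon$. Let $s$ be a triple over the symbols of $P$, and let $h_{ab}:P\to T$ be a square. Suppose that for each $(a,b)\ne(1,1)$, we have $h_{ab}(s)\in T$ and the restriction of $h_{ab}$ to $\Xi\cup\Upsilon$ extends to a homomorphism $Q\to T$. Then $P\cup Q\vdash s$ implies $T\vdash h_{11}(s)$.*

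*Proof.* We verify the hypothesis of Lemma 1 for $P\cup Q$, with $t=h_{11}(s)$. Fix $S$. Let $\Psi$ consist of the pairs $(\xi,\eta)$ of assignments of vectors to $\Xi$ and $\Upsilon$ that extend to a homomorphism $Q\to S$. This set is definable by (O1). Choose $k$ larger than the VC dimension in (O2).

Let $F:T^k\to S$ be a homomorphism. For $U,V\subseteq\{1,\dots,k\}$, define $H_{U,V}:P\to T^k$ by using $h_{ab}$ in position $j$, where $a=1_U(j)$ and $b=1_V(j)$. The restriction $\xi_U$ of $F\circ H_{U,V}$ to $\Xi$ depends only on $U$. Its restriction $\eta_V$ to $\Upsilon$ depends only on $V$.

If $U\cap V=\emptyset$, the given extensions to $Q$ can be applied position by position, so $(\xi_U,\eta_V)\in\Psi$. Suppose that this failed for all intersecting $U,V$. Then $(\xi_{\{j\}},\eta_V)\in\Psi$ would hold exactly when $j\notin V$, and $k$ points would be shattered. Hence $(\xi_U,\eta_V)\in\Psi$ for some intersecting pair.

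For this pair, $F\circ H_{U,V}$ extends to a homomorphism $F':P\cup Q\to S$. The word $H_{U,V}(s)$ has the letter $t$ on $U\cap V$ and letters of $T$ elsewhere. It is therefore a marked word, as required. □

Two symbols of the same mode are *twins* if exchanging them never affects whether a triple is in the relation. A relation $P$ is *generated* by a set of symbols if its other symbols can be listed so that each forms a triple of $P$ with two symbols that are generators or were listed earlier.

**Lemma 4.** *The following statements hold for every ordering of the modes.*

*(a) In a closed relation, two symbols that complete the same pair to a triple of the relation are twins.*

*(b) Suppose that each of the pairs $(y_0,z_0)$, $(y,z_0)$, $(y_0,z)$ occurs in a triple of $T$, and let $x$ be a new symbol. Every triple over the old symbols that is forced by $T\cup\{(x,y,z)\}$ is forced by $T$.*

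*(c) Let $T$ be closed and possibly infinite. Let $P$ be generated by $\Xi\cup\Upsilon$, and let $h_{ab}:P\to T$ be a square. If $h_{ab}(s)\in T$ for all $(a,b)\neq(1,1)$, then $h_{11}(s)\in T$.*

*Proof.* (a) We may assume that the closed relation $T$ is finite. Suppose that it contains $(x,y,z)$, $(x',y,z)$ and $(x,y',z')$. We must show that it contains $s=(x',y',z')$. Apply Lemma 3 with $P=T$, $Q=\{s\}$, $\Xi=\{x'\}$ and $\Upsilon=\{y',z'\}$. Let $h_{11}$ be the identity, and let $h_{00},h_{10},h_{01}$ be the constant maps onto the three given triples. Since $s\in P\cup Q$, we get $T\vdash s$.

(b) Apply Lemma 3 with $P=T$, $Q=\{(x,y,z)\}$, $\Xi=\{y\}$ and $\Upsilon=\{z\}$, where $s$ is the forced triple. Again $h_{11}$ is the identity. The maps $h_{00},h_{10},h_{01}$ are constant, onto triples that contain the three given pairs.

(c) Restrict $T$ to the images of the four homomorphisms. Let $Q$ be a copy of $P\cup\{s\}$ in which all symbols except the generators are renamed. In $\operatorname{cl}(P\cup Q)$, every symbol of $P$ is a twin of its copy. This follows by induction along the list: if two symbols are twins of their copies, then the symbol generated from them and its copy complete the same pair, so (a) applies. The copy of $s$ lies in $Q$, and therefore $P\cup Q\vdash s$. Lemma 3 gives $T\vdash h_{11}(s)$. □

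### 3.3 A Rule from the Order of the Reals

So far, we have used only (O1) and (O2). We now use the order to exclude modular arithmetic. For a prime $p$, let $E=\mathbb Z/p\mathbb Z$ and $L=\{(x,y,z)\in E^3:x+y+z=0\}$.

**Lemma 5 (No Torsion).** *For every architecture $S$ and every $n$, there is a $k$ with this property: for every model on $E^k$ with architecture $S$, acceptance is constant on the box of some $n$-dimensional subspace of $L^k$. In particular, $L$ forces every triple in $E^3$.*

*Proof.* We use induction on $d_3$, with $d_1$ and $d_2$ arbitrary. Any statement of this form extends to a fixed finite number of architectures, each with its own embeddings, by passing repeatedly to subspaces.

If $d_3=0$, acceptance depends only on $(x,y)$. By Theorem 1, it is constant on some subspace. Every pair $(x,y)$ from the box occurs in a triple of that subspace, which proves the claim.

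Let $d_3\ge1$, and write $F_3=(F_3^\circ,\gamma)$, where $\gamma$ is the last coordinate. By (O3) and the induction hypothesis, it suffices to make the sign of
$$X(x,y,z)=\varphi\bigl(F_1(x),F_2(y),F_3^\circ(z)\bigr)-\gamma(z)$$
constant on a box, for one definable function $\varphi$.

*Step 1: Monotonicity.* Given $m$, we find an $m$-dimensional subspace with the following property. On its box, the sign of
$$X(x,y,z)-X(x',y,z)\tag{1}$$
depends only on $(x,x')$, and the sign of
$$X(x,y,z)-X(x,y',z)\tag{2}$$
depends only on $(y,y')$.

Divide the positions into $J$ blocks of lengths $k_1,\dots,k_J$. We replace these blocks, in this order, by $m$-dimensional subspaces.

When block $j$ is treated, consider every way of filling the other blocks of $x,x',y,z$ in (1), and let $x$ and $x'$ agree on block $j$. The term $\gamma$ cancels. As a function of the contents of block $j$, the sign of (1) is therefore decided by two architectures whose third dimension is $d_3-1$. Their first embedding is the pair $(F_1(x),F_1(x'))$. The same holds for (2), with the first two modes exchanged.

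The number of fillings depends only on $p,m,J$ and $k_{j+1},\dots,k_J$. Choose the lengths in the order $k_J,\dots,k_1$. By induction, we can then make all these signs constant on the box of an $m$-dimensional subspace of block $j$. Later restrictions preserve this property. From now on, we identify each block with $E^m$.

For $u\in E^m$, let $x_{j,u}$ have $u$ in block $j$ and zeros elsewhere. By construction, the truth of
$$X(x_{j,u},y,z)>X(x_{j,u'},y,z)\tag{3}$$
depends on $(y,z)$ only through block $j$. Call $j$ *bad* if (3) is not constant in $(y,z)$ for some $u,u'$, and choose one such pair for each bad block. The blocks of $(y,z)$ can be chosen independently. Hence the points $(F_1(x_{j,u}),F_1(x_{j,u'}))$ of the bad blocks are shattered by the sets
$$\{(a,a'):\varphi(a,b,c)>\varphi(a',b,c)\}.$$
By (O2), the number of bad blocks is bounded in terms of $\varphi$ alone. The same argument applies to the second mode. If $J$ was chosen large enough, some block is bad for neither mode. Setting all other blocks to zero gives the required subspace.

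*Step 2: A constant sign.* On the box from Step 1, we can order the words of the first two modes so that $X$ is nondecreasing in $x$ and in $y$. By Theorem 1, we pass to a subspace on whose triples $X$ has a constant sign $\sigma$. Let $N$ be the number of words in each mode of this subspace.

Fix $z$. The triples of the subspace that contain $z$ define a bijection between the words $x$ and the words $y$. One of these triples therefore has both $x$ and $y$ among the first $\lfloor N/2\rfloor+1$ words. By monotonicity,
$$\operatorname{sgn}X(x,y,z)\ge\sigma$$
holds for all $z$ whenever $x$ and $y$ are among the last $\lceil N/2\rceil$ words. At least a quarter of the triples of the subspace have such $x$ and $y$. Theorem 1 gives a subspace consisting of such triples, and $\operatorname{sgn}X\ge\sigma$ holds on its whole box.

We repeat this argument inside the new subspace with both orders reversed, and obtain $\operatorname{sgn}X\le\sigma$ as well. If $m$ is large enough, the final subspace has dimension $n$. This completes the induction.

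For the last claim, take $n=1$. A model that accepts $L^k$ accepts the whole box, which contains a marked word for every triple in $E^3$. □

### 3.4 Reconstruction of the Group

**Lemma 6.** *Every finite closed relation $T$ is additive.*

*Proof. Step 1: Completion.* Put $T_0=T$. To obtain $T_{n+1}$, add a new symbol and triple for every instance of Lemma 4(b) in $T_n$, and take the closure. By that lemma, $T_n$ is an induced subrelation of $T_{n+1}$. The union $T_\infty$ is therefore closed and contains $T$ as an induced subrelation.

For any two modes, consider the bipartite graph of the pairs that occur in triples of $T_\infty$. The endpoints of every path of length three are adjacent. So every component with an edge is complete bipartite.

Delete the symbols that occur in no triple, and keep one symbol from each class of twins. The resulting relation $U$ is closed and has the same property of components. By Lemma 4(a), any two of its symbols lie together in at most one triple.

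It suffices to describe $U$ by an equation $f_1+f_2+f_3=0$ in a torsion-free abelian group. Indeed, twins can be given equal values, and symbols that occur in no triple can be given the value $1$ in an additional summand $\mathbb Z$. The values on the finitely many symbols of $T$ generate a free abelian group. Some homomorphism from this group to $\mathbb Z$ keeps all of the finitely many nonzero sums nonzero.

*Step 2: Composition.* Label each symbol of $U$ by its components in the three bipartite graphs. We write $\kappa$ for modes 1 and 2, $\mu$ for modes 2 and 3, and $\nu$ for modes 3 and 1. A pair has a completion exactly if its two labels agree. Let $\mathcal X_\kappa$ be the set of first-mode symbols with label $\kappa$, and let $\mathcal Z_\mu$ be the set of third-mode symbols with label $\mu$. Each $y$ defines a bijection
$$\lambda_y:\mathcal X_{\kappa(y)}\to\mathcal Z_{\mu(y)},\qquad (x,y,\lambda_y x)\in U,$$
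which preserves $\nu$. We claim that whenever the composition is defined,
$$\lambda_{y_3}\lambda_{y_2}^{-1}\lambda_{y_1}=\lambda_y\quad\text{for some }y.\tag{4}$$

Denote the left side by $\Lambda$, and fix $x_0$ in its domain. Since $\Lambda$ preserves $\nu$, there is a unique $y$ with $(x_0,y,\Lambda x_0)\in U$. We must show that $(x,y,\Lambda x)\in U$ for every $x$ in the domain.

Regard all symbols as formal names, and let $P$ consist of the seven triples
$$(x_0,y_1,z_0),\ (x_0',y_2,z_0),\ (x_0',y_3,z_0'),\ (x_0,y,z_0'),$$
$$(x,y_1,z),\ (x',y_2,z),\ (x',y_3,z').$$
This relation is generated by $\Xi=\{x,x_0,y_1,y_2\}$ and $\Upsilon=\{y_3\}$. Let $s=(x,y,z')$. Define $h_{ab}$ by giving the generators their actual values, except that $x$ is replaced by $x_0$ if $a=0$, and $y_3$ is replaced by $y_2$ if $b=0$. All required completions exist, so this is a square.

If $a=0$, the image of $s$ equals the image of $(x_0,y,z_0')$. If $b=0$, it equals the image of $(x,y_1,z)$. In both cases it lies in $U$. Lemma 4(c) now proves (4).

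*Step 3: Coordinates.* Consider the groupoid generated by the maps $\lambda_y$, and restrict attention to one connected component. By (4), every morphism from a set $\mathcal X_\kappa$ to a set $\mathcal Z_\mu$ is a single $\lambda_y$. Fix one such map $\lambda_{y_0}:\mathcal X\to\mathcal Z$, and let $G$ be the group of morphisms from $\mathcal X$ to itself. Every element of $G$ has the form $\lambda_{y_0}^{-1}\lambda_y$.

The group $G$ acts freely on $\mathcal X$, because a pair $(x,z)$ has at most one completion. Its orbits are the level sets of $\nu$, because a pair with equal labels has a completion.

Identify every set of the component with $\mathcal X$ by a fixed morphism, and choose a base point in each orbit. This assigns elements $g_1(x),g_2(y),g_3(z)\in G$ to the symbols. A triple lies in $U$ exactly if
$$\kappa(x)=\kappa(y),\quad\mu(y)=\mu(z),\quad\nu(z)=\nu(x),\quad g_2(y)g_1(x)=g_3(z).\tag{5}$$
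Moreover, restricting to the three labels of one triple gives an induced copy of the multiplication table of $G$. This table is therefore closed.

*Step 4: The group is abelian and torsion-free.* Let $u,v\in G$. Take formal first-mode symbols $\alpha_1,\alpha_2$, second-mode symbols $\beta_1,\beta_2$, and a third-mode symbol $\gamma$. Put $P=\{(\alpha_1,\beta_2,\gamma)\}$ and $s=(\alpha_2,\beta_1,\gamma)$. Let $h_{ab}$ send both symbols of $\Xi=\{\alpha_1,\beta_1\}$ to $u^a$, both symbols of $\Upsilon=\{\alpha_2,\beta_2\}$ to $v^b$, and $\gamma$ to $v^bu^a$. Then $h_{ab}(s)$ lies in the table exactly if $u^a$ and $v^b$ commute. This holds at three corners, so Lemma 4(c) gives $uv=vu$.

If $G$ had an element of prime order $p$, its table would contain an induced copy of $L$, after inverting the third mode. That copy would be closed, contrary to Lemma 5.

Finally, the three label conditions in (5) form one equation in the free abelian group on the labels:
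$$\bigl([\nu(x)]-[\kappa(x)]\bigr)+\bigl([\kappa(y)]-[\mu(y)]\bigr)+\bigl([\mu(z)]-[\nu(z)]\bigr)=0.$$
Triples that satisfy it lie in a single component. Hence $U$ is described by one equation in the direct sum of this free group and the groups $G$ of all components. This sum is abelian and torsion-free. □

### 3.5 Proof of the Dichotomy

We first prove part 1 of Theorem 2. Let $f_1,f_2,f_3$ describe $T$, and let the integer $M\ge2$ exceed all values $|f_1(x)+f_2(y)+f_3(z)|$. For words $x,y,z$, put
$$\ell(x,y,z)=\sum_{j=1}^k M^j\bigl(f_1(x_j)+f_2(y_j)+f_3(z_j)\bigr).$$
The first nonzero coefficient, if there is one, is not divisible by $M$. So $\ell$ vanishes exactly on $T^k$. It is a sum of three integer functions of one word each. Consequently,
$$\tfrac94-2^{\ell}-2^{-\ell}\tag{6}$$
has CP rank at most three. It equals $1/4$ on $T^k$ and is negative elsewhere.

Together with Lemma 6, this determines all forced triples.

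**Theorem 3 (Forced Triples).** *A finite three-way relation $T$ forces $t$ if and only if $t\in\overline T$.*

*Proof.* By Lemma 6, $\operatorname{cl}(T)$ is an additive relation containing $T$, so it contains $\overline T$. If $t\notin\overline T$, the model (6) for $\overline T$ accepts $T^k$ and no marked word, for every $k$. □

*Proof of Theorem 2, part 2.* Choose $t\in\overline T\setminus T$. By Theorem 3, there is an $n$ such that every homomorphism $T^n\to S$ accepts a marked word. Let $K$ be given by Theorem 1 for dimension $n$ and density $\varepsilon/2$.

For $k\ge K$, choose a set $I$ of $K$ positions and letters of $T$ for all other positions. Each choice specifies a copy of $T^K$ in $T^k$. On average, a fraction of at least $\varepsilon$ of this copy is accepted. Hence, for at least
$$\frac\varepsilon2\binom kK|T|^{k-K}$$
choices, the accepted fraction is at least $\varepsilon/2$.

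For each such choice, the model accepts an $n$-dimensional subspace of the copy. It therefore accepts a word over $T\cup\{t\}$ that agrees with the choice outside $I$ and has the letter $t$ somewhere in $I$. This word lies outside $T^k$. A given word arises from at most $\binom{k-1}{K-1}$ choices, since $I$ must contain its first letter $t$. The number of accepted false triples is thus at least
$$\frac{\varepsilon}{2K|T|^K}\,k\,|T|^k.$$

It follows that every model has recall below $\varepsilon$ or precision at most $1/(ck)$. The F1-score is at most twice the smaller of these two quantities. Since $\varepsilon$ is arbitrary, the best F1-score tends to zero. Applying this to the CP architectures shows that the sign rank tends to infinity. □

## 4 Consequences for Structure and Constraints

We now return to the comparison between tensor models, their unfoldings and their constrained variants.

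### 4.1 Understructured Representations

Call a relation a *partial Latin square* if any two symbols lie together in at most one triple. This property passes to products. In an unfolding of such a relation, every column contains at most one true entry. Number the rows, and give each column the number of its true row, or an unused number if it has none. With $\ell$ equal to the difference of these numbers, (6) shows that the unfolding has sign rank at most three.

**Corollary 1.** *Let $D$ consist of the six permutations of $(1,2,-3)$, and let $T$ consist of any five of them. For every $k$, the tensor $D^k$ and all unfoldings of $T^k$ have sign rank at most three. Nevertheless, the best F1-score of every fixed architecture on $T^k$ tends to zero.*

*Proof.* $D$ is the solution set of $x+y+z=0$ on $\{1,2,-3\}^3$, and $T$ is a partial Latin square. The sum of $e_t$ over the even permutations equals the sum over the odd permutations. So the omitted permutation lies in $\overline T$, and Theorem 2 applies. □

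Thus, deleting one triple from the rule changes the behavior of all fixed three-way models, while every unfolding keeps sign rank at most three.

### 4.2 Mixed Products and Tight Relations

The attributes need not obey the same rule.

**Corollary 2.** *For every $q$ there is a function $\omega_q(N)\to\infty$ with the following property. Let $T_1,\dots,T_k$ be nonempty relations on alphabets of size at most $q$, of which exactly $N$ are not additive. Then the sign rank of their product lies between $\omega_q(N)$ and $3+q^2N$.*

*Proof.* Up to renaming, there are finitely many such relations. So some nonadditive relation occurs at least $c_qN$ times, with $c_q>0$. Fix true triples in all other positions and apply Theorem 2.

For the upper bound, form (6) for the additive factors. For each remaining factor, subtract the indicator that it is violated. Each indicator has CP rank at most $q^2$. □

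A relation is *tight* in the sense of Strassen [17] if there are injective $f_i:\Sigma_i\to\mathbb Z$ whose sum vanishes on it. Tightness turns out to describe when a fixed classifier can identify any missing entry of a true triple.

**Corollary 3.** *Suppose that every symbol occurs in a triple of $T$. Then $T$ is tight if and only if some fixed architecture has, for every $k$, a model whose accepted triples form a partial Latin square containing $T^k$.*

*Proof.* If $T$ is tight, use (6) for the solution set of $f_1+f_2+f_3=0$, which is a partial Latin square.

Otherwise, two distinct symbols of one mode, say $x$ and $x'$, receive equal values under every functional that vanishes on the vectors $e_u$, $u\in T$. If this were not so, a generic integer functional of this kind would be injective on each mode. Take $(x,y,z)\in T$. Then $t=(x',y,z)$ lies in $\overline T$. By Theorem 3, for some $k$ every model that accepts $T^k$ accepts a word marked with $t$. This word differs from a true triple only in its first mode. □

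### 4.3 Discussion

For exact classification of all products at bounded size, the usual constraints make no difference. A Tucker model or a definable network succeeds exactly when a CP model of rank three does. Concatenating the subject and object vectors turns the latter into a RESCAL model of rank six. The large numbers in (6) are also inessential: $\frac12-\ell^2$ is a Tucker model of rank at most $(3,3,3)$ whose parameters have $O(k)$ bits.

The result complements the bounds of [13]. In the additive case, those bounds apply to a class of constant rank that contains an exact model. In the other case, a model of constant rank can have small zero-one discrepancy, since true triples are rare, but its precision or its recall must vanish. Additional observations cannot repair this. The model itself has to grow.

## 5 Related Work

Generalization bounds from sign patterns were given for matrices in [16] and for tensors in [13]. Sign rank has since been used as a modeling assumption for knowledge graphs [18] and tensor completion [12]. Kazemi and Poole [10] showed that translation models such as TransE [4] are less expressive than bilinear models of unrestricted dimension. Theorem 2 shows that on product data, translation models with separate embeddings for the three modes express every rule that a fixed definable architecture can express. The matrix case of the sign rank dichotomy is folklore: a product is either an equality pattern or contains set disjointness. Corollary 1 shows that this test does not suffice for three modes. We are not aware of an earlier classification for arbitrary three-way relations.

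The closest mathematical work is the Elekes–Szabó theorem [8], together with its extensions in [2] and, for o-minimal structures, in [5]. These results recover groups from ambient relations of small dimension that contain many points of a grid. Here the accepting set may be open, and only its restriction to the embedded objects is prescribed, as in Walsberg's notion of trace definability [19]. The product structure replaces the assumptions on dimension and counting. Additive labelings of finite relations also underlie Strassen's tight sets [17] and the abelian embeddings of Bhangale, Khot and Minzer [3].

Several ingredients of the proof have classical sources. The use of finite VC dimension to control commuting elements goes back to Baldwin and Saxl [1]. Identity (4) is a form of the quadrangle criterion for Latin squares [6]. The treatment of one block at a time, with the other blocks as a finite context, follows Shelah's proof of the Hales–Jewett theorem [15].

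## 6 Conclusion

We have classified the finite three-way relations whose products can be represented by a fixed o-minimal embedding architecture. They are exactly the additive relations. For these, rank three is enough, and for all others the best F1-score of any fixed architecture tends to zero.

Three limitations remain. The proof gives no useful rate, and we do not know whether the sign rank grows linearly in $k$ for every nonadditive relation. The theorem concerns the classification of triples and does not cover prediction by ranking candidates. Finally, the construction (6) works for tensors of every order, but our reconstruction of the group uses three modes, so the corresponding dichotomy for order four and higher is left open.

## References

1. Baldwin, J.T., Saxl, J.: Logical stability in group theory. J. Austral. Math. Soc. 21 (1976)
2. Bays, M., Breuillard, E.: Projective geometries arising from Elekes–Szabó problems. arXiv:1806.03422 (2018)
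3. Bhangale, A., Khot, S., Minzer, D.: On approximability of satisfiable k-CSPs: I. In: STOC (2022)
4. Bordes, A., Usunier, N., García-Durán, A., Weston, J., Yakhnenko, O.: Translating embeddings for modeling multi-relational data. In: NIPS (2013)
5. Chernikov, A., Peterzil, Y., Starchenko, S.: Model-theoretic Elekes–Szabó for stable and o-minimal hypergraphs. arXiv:2104.02235 (2021)
6. Dénes, J., Keedwell, A.D.: Latin Squares and Their Applications. Academic Press (1974)
7. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press (1998)
8. Elekes, G., Szabó, E.: How to find groups? (and how to use them in Erdős geometry?). Combinatorica 32 (2012)
9. Furstenberg, H., Katznelson, Y.: A density version of the Hales–Jewett theorem. J. Anal. Math. 57 (1991)
10. Kazemi, S.M., Poole, D.: SimplE embedding for link prediction in knowledge graphs. In: NeurIPS (2018)
11. Laskowski, M.C.: Vapnik–Chervonenkis classes of definable sets. J. London Math. Soc. 45 (1992)
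12. Lee, C., Wang, M.: Beyond the signs: nonparametric tensor completion via sign series. arXiv:2102.00384 (2021)
13. Nickel, M., Tresp, V.: An analysis of tensor models for learning on structured data. In: ECML PKDD 2013, LNAI 8189, pp. 272–287 (2013)
14. Polymath, D.H.J.: A new proof of the density Hales–Jewett theorem. Ann. of Math. 175 (2012)
15. Shelah, S.: Primitive recursive bounds for van der Waerden numbers. J. Amer. Math. Soc. 1 (1988)
16. Srebro, N., Alon, N., Jaakkola, T.S.: Generalization error bounds for collaborative prediction with low-rank matrices. In: NIPS 17 (2005)
17. Strassen, V.: Degeneration and complexity of bilinear maps: some asymptotic spectra. J. Reine Angew. Math. 413 (1991)
18. Trouillon, T., Dance, C.R., Welbl, J., Riedel, S., Gaussier, É., Bouchard, G.: Knowledge graph completion via complex tensor factorization. arXiv:1702.06879 (2017)
19. Walsberg, E.: Trace definability I: preservation and characterizations. arXiv:2504.05566 (2025)
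20. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9 (1996)
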